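\documentclass{scrartcl}
\usepackage{mathptmx,amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\bd}{bd}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pos}{\mathbb{P}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sp}{\mathbb{S}}

\begin{document}

\title{Nonlinear Strict Cone Separation in Real Normed Spaces under Minimal Hypotheses}
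\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
G\"unther, Khazayel and Tammer proved that two cones in a real normed space are strictly separated by a Bishop-Phelps cone if two closed convex hulls, built from their norm-bases, are disjoint and one of these hulls is weakly compact. For each of the two cones, we replace weak compactness by a weaker hypothesis that is necessary as well as sufficient. Apart from the weakly compact case, the inner cone has to lie (except for the origin) in the interior of a Bishop-Phelps cone that is its closed convex hull, and the hull of the outer cone has to be the unit ball with disjoint caps removed. It follows that the equivalence in their main theorem characterizes weak compactness. These results hold for every norm and need no completeness. In Banach spaces, we further show that disjointness of the hulls, without any compactness, gives strict separation after an arbitrarily small tilt of the inner cone, provided that its norm-base does not lie in a convex subset of the unit sphere. This proviso cannot be omitted.
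\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 46A22; 46B10; 46B20; 90C48
\end{flushleft}

\section{Introduction}

Scalarization in nonconvex vector optimization calls for separating an ordering cone from a second cone that need not be convex. Hyperplanes are usually unable to do this. Kasimbeyli \cite{Kas} therefore proposed to separate by the zero set of a linear functional plus a multiple of the norm, that is, by the boundary of a Bishop-Phelps cone. His approach was developed further in \cite{GGMT,GMP,GKT22,GKT}; for separation by finite unions of such cones, see \cite{GM}.

Let $K$ and $A$ be nontrivial cones in a real normed space $E$, let $B_K$ and $B_A$ be their sets of unit vectors, and put $S_K:=\conv B_K$ and $S_A^0:=\conv(B_A\cup\{0\})$. One looks for $x^*\in E^*$ and $\alpha\ge 0$ with
\begin{equation}\label{sep}
x^*(k)-\alpha\|k\|>0>x^*(a)-\alpha\|a\|\quad\text{for all }k\in K\setminus\{0\}\text{ and }a\in A\setminus\{0\}.
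\end{equation}
For $\alpha>0$, this is strict separation by a Bishop-Phelps cone that contains $K$. The geometric condition associated with \eqref{sep} is
\begin{equation}\label{dis}
(\cl S_A^0)\cap(\cl S_K)=\emptyset .
\end{equation}
G\"unther, Khazayel and Tammer \cite[Th.~5.1]{GKT} showed that \eqref{dis} implies strict separation by a Bishop-Phelps cone if $\cl S_K$ or $\cl S_A^0$ is weakly compact. Their main theorem \cite[Th.~5.2]{GKT} turns this into an equivalence when $\cl S_K$ is weakly compact (see Proposition~\ref{prop:GKT}). Our $K$ is their $-K$, and the sign of $x^*$ is changed accordingly.

Compactness is avoided by Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite[Th.~3.1]{GMP} (with $\bd A$ in place of $A$) and by Garc\'ia-Casta\~no et al.\ \cite[Sec.~4]{GGMT}. They do so by strengthening \eqref{dis} to
\begin{equation}\label{gap}
\dist(S_A^0,S_K)>0 .
\end{equation}
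We keep the original condition \eqref{dis} and determine how far it reaches.
\begin{itemize}
\item We describe all cones $K$ for which \eqref{dis} implies strict separation from every $A$ (Theorem~\ref{th:K}), and all cones $A$ for which it implies strict separation from every $K$ (Theorem~\ref{th:A}). Both classes are strictly larger than those of \cite{GKT}. The additional cones are very special, and the main work lies in showing that there are no others.
\item Apart from a vacuous case, the equivalence of \cite[Th.~5.2]{GKT} holds for a given $K$ and all $A$ if and only if $\cl S_K$ is weakly compact (Theorem~\ref{th:main}).
\item In every Banach space, \eqref{dis} implies strict separation after an arbitrarily small tilt of $K$, provided that $S_K$ is not contained in the unit sphere (Theorem~\ref{th:tilt}).
\end{itemize}

Converses of linear separation theorems go back to James \cite{JamesSep}, who characterized weakly compact subsets of Banach spaces by separation properties. Gau and Wong \cite{GauWong} obtained further converses, among them that a normed space is reflexive exactly when its unit ball can be separated from every disjoint closed convex set. Two additional difficulties arise here. The second set must be generated by unit vectors of the given norm, which is the source of the exceptional cones. Moreover, $E$ may be incomplete, and then James' theorem on attained suprema fails \cite{JamesCounter}.

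Section~\ref{sec:pre} collects notation and known results. In Section~\ref{sec:convex} we construct a convex set that is asymptotic to a given set which is not weakly compact. Section~\ref{sec:alt} moves this construction to the unit sphere. The separation theorems in normed spaces follow in Section~\ref{sec:main}, the Banach space theorem in Section~\ref{sec:tilt}, and some closing comments in Section~\ref{sec:concl}.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Normed Spaces and Convex Sets}

Throughout, $(E,\|\cdot\|)$ is a real normed space with closed unit ball $\B$, unit sphere $\Sp$ and dual $(E^*,\|\cdot\|_*)$. We regard $E$ as a subspace of $E^{**}$ and write $\widehat E$ for its norm closure there. Unless stated otherwise, $\cl$ and $\cl_w$ denote norm closure and weak closure in $E$. We put $\R_+:=[0,\infty)$ and $\Pos:=(0,\infty)$.

\begin{remark}\label{rem:elem}
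We use the following elementary facts, none of which needs completeness.
\begin{itemize}
\item If $Z\subseteq E$ is bounded, closed and convex and $F\subseteq E$ is finite, then $\conv(Z\cup F)$ and $Z+\conv F$ are closed.
\item If $\Omega\subseteq E$ is bounded and closed with $0\notin\Omega$, then $\R_+\cdot\Omega$ is closed.
\item Given $v\in\Sp$, every $y\in\B$ lies on a segment with endpoints $y^-,y^+\in\Sp\cap(y+[-2,2]\cdot v)$. We call it a \emph{chord} through $y$. If $\dim E\ge2$ and $f:E\to\R$ is linear, then $v$ can be taken in $\ker f$, and so $f(y^\pm)=f(y)$.
\end{itemize}
\end{remark}

\subsection{Cones, Augmented Dual Cones and Bishop-Phelps Cones}

A cone is a set $K\subseteq E$ with $0\in K=\R_+\cdot K$. It is nontrivial if $\{0\}\ne K\ne E$, and its norm-base is $B_K=K\cap\Sp$. As in \cite{GKT,Kas}, we consider
\begin{align*}
K^{a\#}&:=\{(x^*,\alpha)\in E^*\times\R_+\mid x^*>\alpha\text{ on }B_K\},\\
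K^{aw\#}&:=\{(x^*,\alpha)\in E^*\times\R_+\mid x^*>\alpha\text{ on }\cl_wB_K\},\\
K^{w\#}&:=\{x^*\in E^*\mid x^*>0\text{ on }\cl_wB_K\}.
\end{align*}
Inequalities ``on'' a set are meant pointwise. Thus \eqref{sep} says that $x^*>\alpha$ on $B_K$ and $x^*<\alpha$ on $B_A$. For $x^*\in E^*$, the Bishop-Phelps cone and its strict version are
$$C(x^*):=\{x\in E\mid x^*(x)\ge\|x\|\},\qquad C_>(x^*):=\{x\in E\mid x^*(x)>\|x\|\}.$$
We also need the section $\Delta(x^*):=\{x\in\B\mid x^*(x)=1\}$.

\begin{lemma}\label{lem:BP}
Let $\dim E\ge2$, let $K$ be a nontrivial cone, and let $(x^*,1)\in K^{a\#}$. Then:
\begin{itemize}
\item[$1^\circ$] $\Delta(x^*)=\conv(\Delta(x^*)\cap\Sp)\neq\emptyset$ and $\cl(\conv K)=\R_+\cdot\cl S_K$.
\item[$2^\circ$] $\cl(\conv K)=C(x^*)$ if and only if $\Delta(x^*)\subseteq\cl S_K$.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ For $k\in B_K$ we have $k/x^*(k)\in\Delta(x^*)$, and chords parallel to $\ker x^*$ give the first equality. Since $x^*\ge1$ on $\cl S_K$, the convex cone $\R_+\cdot\cl S_K$ is closed. This gives the second equality.

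$2^\circ$ We have $\cl(\conv K)\subseteq C(x^*)=\R_+\cdot\Delta(x^*)$, so the condition is sufficient. Conversely, let $\cl(\conv K)=C(x^*)$ and $q\in\Delta(x^*)\cap\Sp$. Write $q=tp$ with $t\geq 0$ and $p\in\cl S_K$. Then $1=\|q\|\le t\le x^*(q)=1$, hence $q\in\cl S_K$. Now apply $1^\circ$.
\end{proof}

\subsection{Known Results on Separation and Supergradients}

\begin{proposition}[{\cite[Th.~5.1 and 5.2]{GKT}}]\label{prop:GKT}
Let $K,A\subseteq E$ be nontrivial cones.
\begin{itemize}
\item[$1^\circ$] If $\cl S_K$ or $\cl S_A^0$ is weakly compact and \eqref{dis} holds, then some $(x^*,\alpha)\in K^{aw\#}\cap(E^*\times\Pos)$ satisfies \eqref{sep}.
\item[$2^\circ$] If $\cl S_K$ is weakly compact and some $(x^*,\alpha)\in K^{aw\#}$ satisfies \eqref{sep}, then \eqref{dis} holds.
\end{itemize}
\end{proposition}

Let $X$ be a Banach space and let $\phi:X\to[-\infty,\infty)$ be concave and finite at $x$. A functional $\xi\in X^*$ is an $\varepsilon$-supergradient of $\phi$ at $x$ if $\phi(w)\le\phi(x)+\xi(w-x)+\varepsilon$ for all $w\in X$. For $\varepsilon=0$ it is a supergradient. The next facts can be found in \cite{PhelpsBook,Zal}.

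\begin{proposition}\label{prop:super}
Let $X$ be a Banach space and let $\phi:X\to[-\infty,\infty)$ be concave.
\begin{itemize}
\item[$1^\circ$] If $\phi$ is bounded below on an open ball, then it is continuous and has a supergradient at each point of this ball.
\item[$2^\circ$] (Moreau-Rockafellar) If $\chi:X\to\R$ is concave and continuous and $\phi+\chi$ has a supergradient at $x$, then so does $\phi$.
\item[$3^\circ$] (Br{\o}ndsted-Rockafellar \cite{BR}) If $\phi$ is finite and continuous, $\varepsilon>0$, and $\xi_0$ is an $\varepsilon^2$-supergradient at $x_0$, then there are $x\in X$ and a supergradient $\xi$ at $x$ with $\|x-x_0\|\le\varepsilon$ and $\|\xi-\xi_0\|_*\le\varepsilon$.
\end{itemize}
\end{proposition}

If $\phi$ is positively homogeneous, then each supergradient $\xi$ at $x$ satisfies $\xi\ge\phi$ and $\xi(x)=\phi(x)$.

\section{Properties of Convex Sets that are Not Weakly Compact}\label{sec:convex}

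In this section, $P\subseteq\B$ is a closed convex set that is not weakly compact and not contained in $\Sp$, and $x_0\in(\inte\B)\setminus P$. We construct a closed convex set at distance zero from $P$ that is split from $P$ by a linear functional. To cover incomplete spaces, we allow this functional to be discontinuous.

Put $D:=P-x_0$ and $\nu(y):=\|y+x_0\|$ for $y\in E^{**}$. Then $\nu(0)<1$, and we fix $p_0\in D$ with $\nu(p_0)<1$. The weak$^*$ closure $\widetilde D$ of $D$ in $E^{**}$ is weak$^*$ compact and convex, and $\widetilde D\cap E=D$. Hence
$$0\notin\widetilde D\qquad\text{and}\qquad\widetilde D\not\subseteq E.$$
The set $U:=\conv(\widetilde D\cup(-\widetilde D))$ is weak$^*$ compact, convex and symmetric. Therefore $Y:=\R_+\cdot U$, normed by the Minkowski functional $|\cdot|$ of $U$, is a Banach space with closed unit ball $U$. We have $\|y\|\le2|y|$ on $Y$. Let $Y_0$ be the $|\cdot|$-closure of $E\cap Y$, so that $D\subseteq Y_0\subseteq\widehat E$.

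\begin{definition}\label{def:adm}
Let $g\in Y^*$, and let $(z_n)$ be a $|\cdot|$-bounded sequence in $E\cap Y$. Denote by $T_m$ the norm closure of $\conv\{z_n\mid n\ge m\}$ in $\widehat E$, and put $T:=\bigcap_mT_m$. The pair $(g,(z_n))$ is \emph{admissible} if
\begin{itemize}
\item[a)] $g\ge1$ on $D$, $g(z_n)<1$ for all $n$, $\sup_n\nu(z_n)<1$, and $\dist(z_n,D)\to0$ in the norm of $E$;
\item[b)] every $z\in T\cap Y_0$ satisfies $z\notin E$ and $g(z)=1$.
\end{itemize}
\end{definition}

The first lemma combines Phelps' idea of approximating by weak$^*$ support points \cite{Phelps64} with a sequence of the type constructed by James \cite{JamesRefl}. It covers every Banach space $E$.

\begin{lemma}\label{lem:case1}
If $\widetilde D\not\subseteq Y_0$, then an admissible pair exists.
\end{lemma}

\begin{proof}
Let $\pi:Y^{**}\to E^{**}$ be the adjoint of the natural map $E^*\to Y^*$. It is weak$^*$-weak$^*$ continuous and is the identity on $Y$. By Goldstine's theorem, it maps the unit ball of $Y^{**}$ into $U$. So $\pi$ is a bounded operator from $Y^{**}$ into $(Y,|\cdot|)$. Let $H$ be the weak$^*$ closure of $D$ in $Y^{**}$. By compactness $\pi(H)=\widetilde D$, hence $0\notin H$.

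The set
$$O:=\{\zeta\in Y^{**}\mid\pi\zeta\notin Y_0,\ \nu(\pi\zeta)<1\}$$
is norm open and satisfies $(0,1]\cdot O\subseteq O$. It meets $H$: if $d\in\widetilde D\setminus Y_0$ and $t>0$ is small, then $(1-t)p_0+td$ lies in $\widetilde D\setminus Y_0$ and has $\nu$-value less than $1$. Replacing a point of $O\cap H$ by its smallest positive multiple in $H$, we get $\omega\in O\cap H$ with $([0,1)\cdot\omega)\cap H=\emptyset$. Choose $\varepsilon\in(0,1)$ such that $O$ contains the closed ball of radius $\varepsilon$ around $\omega$.

The function $\sigma(h):=\inf_{d\in D}h(d)$ on $Y^*$ is concave, positively homogeneous and $1$-Lipschitz, and $H=\{\zeta\in Y^{**}\mid\zeta\ge\sigma\}$. Separating the segment $[0,(1+\varepsilon^2)^{-1}]\cdot\omega$ from $H$ in the weak$^*$ topology yields $h_0\in Y^*$ with $\sigma(h_0)=1$ and $\omega(h_0)<1+\varepsilon^2$. Then
$$\sigma(h)\le\omega(h)\le\sigma(h_0)+\omega(h-h_0)+\varepsilon^2\quad\text{for all }h\in Y^*.$$
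By Proposition~\ref{prop:super} ($3^\circ$), there are $g\in Y^*$ and $\zeta\in O\cap H$ with $\zeta(g)=\sigma(g)\ge1-\varepsilon$. We rescale $g$ so that $\zeta(g)=\sigma(g)=1$.

Put $z:=\pi\zeta\notin Y_0$ and fix $r$ with $\max\{\nu(0),\nu(z)\}<r<1$. For each $n$, the point $\zeta$ lies in the weak$^*$ closure in $Y^{**}$ of the convex set $D_n:=\{d\in D\mid g(d)<1+1/n\}$. So $z$ lies in the weak$^*$ closure of $D_n$ in $E^{**}$. We now choose $y_n\in D_n$ with $\nu(y_n)<r$.

\emph{Case 1: $z\in\widehat E$.} By Mazur's theorem in $\widehat E$, the point $z$ is in the norm closure of each $D_n$. We choose the $y_n$ with $\|y_n-z\|\to0$.

\emph{Case 2: $z\notin\widehat E$.} Fix $0<\delta<\dist(z,E)$. Suppose that $y_j$ and $e_j^*\in E^*$ with $z(e_j^*)>\delta$ have been chosen for $j<n$, and let $F$ be the span of these $y_j$. The norm of $z$ on the annihilator of $F$ in $E^*$ equals $\dist(z,F)>\delta$. So there is $e_n^*\in E^*$ with $\|e_n^*\|_*\le1$, $e_n^*=0$ on $F$, and $z(e_n^*)>\delta$. The convex set
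$$\{d\in D_n\mid e_j^*(d)>\delta\text{ for all }j\le n\}$$
still has $z$ in its weak$^*$ closure. It contains a point $y_n$ with $\nu(y_n)<r$, since otherwise separating it from the open ball $\{y\in E\mid\nu(y)<r\}$ would give $\nu(z)\ge r$.

In both cases, $z_n:=\frac{n}{n+1}y_n\in E\cap U$ satisfies a). In Case 1 we have $T=\{z\}$. In Case 2, a point $w\in T$ would satisfy $w(e_j^*)\ge\delta$ for all $j$. It would also satisfy $w(e_j^*)\to0$, because it lies in the closed span of the $y_n$. So $T=\emptyset$. In either case $T\cap Y_0=\emptyset$, and b) holds.
\end{proof}

In the remaining situation $E\cap Y$ is dense in $Y$, so approximation cannot keep a support point outside $E$. Instead, we write a vector outside $E$ as the difference of multiples of two support points.

\begin{lemma}\label{lem:case2}
If $\widetilde D\subseteq Y_0$, then an admissible pair exists.
\end{lemma}

\begin{proof}
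Here $E\cap Y$ is a dense proper subspace of $Y=Y_0$. Define
$$\rho(y):=\max\{t\ge0\mid y\in t\widetilde D\}\quad\text{for }y\in\R_+\cdot\widetilde D,$$
and $\rho(y):=-\infty$ otherwise. This function is concave and positively homogeneous, and $\rho\ge1$ on $\widetilde D$. Since $\widetilde D$ is closed and misses $0$, there is $c>0$ with $\rho\le c|\cdot|$ on $Y$. Choose $\eta\in(0,1)$ and then $L>c$ such that
\begin{equation}\label{eq:L}
\max\{\nu(0),\,\nu((1-\eta)^{-1}p_0)\}+2/L<1 .
\end{equation}
Put $\Psi(y):=\rho(y)-L|y-p_0|$. Then $\Psi(y)\le L-(L-c)|y|$ and $\Psi(p_0)\ge1$, so $\kappa:=\sup\Psi\in[1,L]$. For $b\in\R$, the set $\{\Psi\ge b\}$ is the image under $(t,d)\mapsto td$ of
$$\{(t,d)\in\R_+\times\widetilde D\mid t-L|td-p_0|\ge b\}.$$
On this set $t$ is bounded, and $|\cdot|$ is weak$^*$ lower semicontinuous because $U$ is weak$^*$ closed. Hence all sets $\{\Psi\ge b\}$ are weak$^*$ compact in $E^{**}$.

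Consider the concave function
$$\Phi(u):=\sup\{\Psi(y)+\Psi(y')\mid y,y'\in Y,\ y-y'=u\},\qquad u\in Y.$$
We have $\Phi\le\Phi(0)=2\kappa$, and by compactness the supremum is attained whenever it is finite. Each $u\in U$ has the form $\lambda d-(1-\lambda)d'$ with $d,d'\in\widetilde D$ and $\lambda\in[0,1]$. The choice $y=p_0+\lambda d$, $y'=p_0+(1-\lambda)d'$ then gives $\Phi(u)\ge-L$. By Proposition~\ref{prop:super} ($1^\circ$), a sufficiently small $u\in Y\setminus E$ satisfies $\Phi(u)>2\kappa-\eta$, and $\Phi$ has a supergradient $h$ at $u$. Let $y,y'$ attain $\Phi(u)$. Then
$$\Psi(w)+\Psi(w')\le\Psi(y)+\Psi(y')+h(w-y)-h(w'-y')\quad\text{for all }w,w'\in Y.$$
Thus $\Psi$ has supergradients at $y$ and at $y'$. Moreover, both $\Psi(y)$ and $\Psi(y')$ exceed $\kappa-\eta\ge1-\eta$. Since $y-y'\notin E$, one of the two points is outside $E$; we call it $y$.

By Proposition~\ref{prop:super} ($2^\circ$), $\rho$ has a supergradient $g\in Y^*$ at $y$. So $g\ge1$ on $\widetilde D$, and $z:=y/\rho(y)\in\widetilde D\setminus E$ satisfies $g(z)=1$. From
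$$\rho(y)>1-\eta+L|y-p_0|,\qquad z=\frac{p_0}{\rho(y)}+\frac{y-p_0}{\rho(y)}$$
and \eqref{eq:L} we get $\nu(z)<1$. Fix $r\in(\nu(z),1)$. The point $z$ lies in the $|\cdot|$-closure of the open set $\{w\in Y\mid g(w)<1,\ \nu(w)<r\}$. By density, this set contains points $z_n\in E$ with $|z_n-z|\to0$. As $z\in\widetilde D\cap\widehat E$, Mazur's theorem gives $\dist(z_n,D)\to0$. Finally $T=\{z\}$, so the pair is admissible.
\end{proof}

\begin{theorem}\label{th:asym}
Let $P\subseteq\B$ be closed and convex, not weakly compact and not contained in $\Sp$. Let $x_0\in(\inte\B)\setminus P$. Then there are a linear functional $f:E\to\R$, numbers $\gamma\in\R$ and $r\in(0,1)$, and a nonempty closed convex set $Z\subseteq r\B$ such that
\begin{equation}\label{eq:asym}
f\ge\gamma\ \text{ on }P,\qquad f<\gamma\ \text{ on }Z\cup\{x_0\},\qquad\dist(Z,P)=0 .
\end{equation}
\end{theorem}

\begin{proof}
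Take an admissible pair from Lemma~\ref{lem:case1} or~\ref{lem:case2}, and put $Z_0:=\cl(\conv\{z_n\mid n\ge1\})$. Multiples of $U$ are norm closed in $E^{**}$, so $Z_0\subseteq E\cap Y$. We claim that $g<1$ on $Z_0$.

Write $w\in Z_0$ as a limit of convex combinations $\sum_n\mu_n^jz_n$. After passing to a diagonal subsequence, $\mu_n^j\to\mu_n$ for every $n$. Put $\mu:=1-\sum_n\mu_n\ge0$. The series $w_0:=\sum_n\mu_nz_n$ converges in $Y$, and $w_0\in Y_0$. For each $m$,
$$w-\sum_{n<m}\mu_nz_n\in\Big(1-\sum_{n<m}\mu_n\Big)\cdot T_m .$$
Let $m\to\infty$. If $\mu=0$, then $w=w_0$ and $g(w)=\sum_n\mu_ng(z_n)<1$. If $\mu>0$, then $z:=(w-w_0)/\mu\in T\cap Y_0$, so $z\notin E$ and $g(z)=1$. Here $\mu=1$ is impossible, since it would give $z=w\in E$. So some $\mu_n$ is positive, and $g(w)=\mu+\sum_n\mu_ng(z_n)<1$. This proves the claim.

Let $f$ be any linear extension of $g|_{E\cap Y}$ to $E$. By Definition~\ref{def:adm} a), $\gamma:=1+f(x_0)$ and $Z:=x_0+Z_0$ have the required properties.
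\end{proof}

\section{A Theorem of the Alternative on the Unit Sphere}\label{sec:alt}

The following result treats the two cones of the separation problem in the same way.

\begin{theorem}\label{th:alt}
Let $M\subseteq\B$ be such that $P:=\cl(\conv M)$ is not weakly compact, and let $x_0\in(\inte\B)\setminus P$. Then at least one of the following assertions holds:
\begin{itemize}
\item[$1^\circ$] There is a nonempty, countable, closed set $N\subseteq\Sp$ with $P\cap\cl(\conv(N\cup\{x_0\}))=\emptyset$ such that no $(x^*,\beta)\in E^*\times\R$ satisfies $x^*>\beta$ on $M$ and $x^*<\beta$ on $N$.
\item[$2^\circ$] There is $(x^*,\gamma)\in E^*\times\R$ with $x^*(x_0)<\gamma$, $x^*>\gamma$ on $M$, and $\{x\in\B\mid x^*(x)=\gamma\}\subseteq P$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1.} If $P\not\subseteq\Sp$, take $f,\gamma,r,Z$ from Theorem~\ref{th:asym}. If $P\subseteq\Sp$, we obtain \eqref{eq:asym} with a closed convex set $Z\subseteq\B$ as follows. Separating $P$ from $\inte\B$ gives $f\in E^*$ with $\|f\|_*=1$ and $f=1=:\gamma$ on $P$. In particular $f(x_0)<\gamma$. Theorem~\ref{th:asym}, applied to $\frac12P$ and the origin, yields a closed convex set $Z_1\subseteq2\B$ with $Z_1\cap P=\emptyset$ and $\dist(Z_1,P)=0$. The convex continuous function $\psi:=\frac13\dist(\cdot,Z_1)$ is positive on $P$, has infimum $0$ on $P$, and satisfies $\psi(0)<1$. The set
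$$Z:=\{y\in[0,1]\cdot P\mid f(y)+\psi(y)\le1\}$$
is closed and convex, and $f<1$ on $Z$. Given $t\in(0,1)$, choose $p\in P$ with $\psi(p)\le(1-t)(1-\psi(0))$. By convexity of $\psi$ we have $tp\in Z$. Hence $\dist(Z,P)=0$.

\emph{Step 2.} Suppose that there is a point $q$ with $f(q)=\gamma$ such that
$$\text{a) }\ q\in M,\qquad\text{or}\qquad\text{b) }\ q\in\Sp\setminus P\ \text{ and }\ P\not\subseteq\Sp.$$
We prove $1^\circ$. Put $\tau:=\frac12$ in case a) and $\tau:=\frac{2}{1+r}>1$ in case b). In both cases, $Z':=\tau Z+(1-\tau)q$ is contained in $\B$. Since $E$ has infinite dimension, there is $v\in\Sp\cap\ker f$. The set $Z'':=Z'+[-2,2]\cdot v$ is bounded, closed and convex, and $f<\gamma$ on $Z''$.

Choose $z_n\in Z$ with $\dist(z_n,P)\to0$. As $Z$ and $P$ are closed and disjoint, $(z_n)$ has no subsequence that converges in $E$. Put $y_n:=\tau z_n+(1-\tau)q$, and let $y_n^\pm\in\Sp\cap Z''$ be the endpoints of a chord through $y_n$ in direction $v$. These two sequences have no convergent subsequences either. Let $N$ consist of all $y_n^\pm$, together with $q$ in case b). Then $N$ is countable and closed.

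By Remark~\ref{rem:elem}, $\cl(\conv(N\cup\{x_0\}))$ is contained in $\conv(Z''\cup\{x_0\})$ in case a), and in $\conv(Z''\cup\{x_0,q\})$ in case b). On these sets $f<\gamma$, except at the point $q\notin P$ in case b). So they miss $P$.

Assume that $(x^*,\beta)\in E^*\times\R$ satisfies $x^*>\beta$ on $M$ and $x^*<\beta$ on $N$. Then $x^*\ge\beta$ on $P$ and $x^*(y_n)<\beta$ for all $n$. Hence
$$\beta\ge\liminf_{n\to\infty}x^*(y_n)\ge\beta+(1-\tau)(x^*(q)-\beta).$$
The two factors of the last term are both positive in case a) and both negative in case b). This contradiction proves $1^\circ$.

\emph{Step 3.} Suppose that no such $q$ exists. Then $f>\gamma$ on $M$, so $P\not\subseteq\Sp$ by Step 1. Hence every $q\in\Sp$ with $f(q)=\gamma$ lies in $P$. Using chords parallel to $\ker f$, we get $\{x\in\B\mid f(x)=\gamma\}\subseteq P$. If $f$ were discontinuous, the hyperplane $\{f=\gamma\}$ would be dense in $E$, and then $x_0\in\inte\B\subseteq P$. So $f\in E^*$, and $2^\circ$ holds.
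\end{proof}

\section{Strict Cone Separation Theorems in Real Normed Spaces}\label{sec:main}

We first fix the inner cone $K$. If $0\in\cl S_K$, then \eqref{dis} never holds, so this case is left aside.

\begin{theorem}\label{th:K}
Let $E$ be a real normed space, $K\subseteq E$ a nontrivial cone with $0\notin\cl S_K$, and $\theta\in\{\#,w\#\}$. The following conditions are equivalent:
\begin{itemize}
\item[$1^\circ$] For every nontrivial cone $A$ with \eqref{dis}, some $(x^*,\alpha)\in K^{a\theta}\cap(E^*\times\Pos)$ satisfies \eqref{sep}.
\item[$2^\circ$] For every nontrivial closed cone $A$ with countable norm-base and with \eqref{dis}, some $(x^*,\alpha)\in K^{a\theta}$ satisfies \eqref{sep}.
\item[$3^\circ$] The set $\cl S_K$ is weakly compact, or $\cl(\conv K)=C(x^*)$ for some $x^*$ with $(x^*,1)\in K^{a\theta}$.
\end{itemize}
\end{theorem}

\begin{proof}
If $\cl S_K$ is weakly compact, then all three conditions hold by Proposition~\ref{prop:GKT}. Assume that it is not; in particular, $\dim E=\infty$. The implication $1^\circ\Longrightarrow2^\circ$ is clear.

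$3^\circ\Longrightarrow1^\circ$. Let $A$ satisfy \eqref{dis}, and suppose that $x^*(a)\ge1$ for some $a\in B_A$. Then $a\in C(x^*)=\R_+\cdot\cl S_K$ by Lemma~\ref{lem:BP}. So $a=tp$ with $p\in\cl S_K$ and $t\ge1$. But then $p=a/t\in S_A^0$, which contradicts \eqref{dis}. Hence $(x^*,1)$ satisfies \eqref{sep}.

$2^\circ\Longrightarrow3^\circ$. Apply Theorem~\ref{th:alt} with $x_0=0$, taking $M=B_K$ if $\theta=\#$ and $M=\cl_wB_K$ if $\theta=w\#$. In both cases $P=\cl S_K$. Under the first alternative, the closed cone $A:=\R_+\cdot N$ would violate $2^\circ$. So the second alternative holds, and $\gamma>0$. After dividing by $\gamma$, we have $(x^*,1)\in K^{a\theta}$ and $\Delta(x^*)\subseteq\cl S_K$. Lemma~\ref{lem:BP} gives $\cl(\conv K)=C(x^*)$.
\end{proof}

The second possibility in $3^\circ$ does occur, even for closed cones and $\theta=w\#$.

\begin{example}\label{ex:c0}
Let $E=\R\times c_0$ with $\|(t,y)\|=|t|+\|y\|_\infty$, and let $x^*(t,y):=2t$. Then $C(x^*)=\{(t,y)\mid t\ge\|y\|_\infty\}$. Let $K$ be the union of the rays through the points
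$$\Big(1,\ \frac{n}{n+1}\sum_{i=1}^n\varepsilon_ie_i\Big),\qquad n\ge1,\quad\varepsilon_1,\dots,\varepsilon_n\in\{-1,1\}.$$
Their closed convex hull is $\{(1,y)\mid\|y\|_\infty\le1\}$, so $\cl(\conv K)=C(x^*)$. Each $n$ contributes finitely many points to $B_K$, with first coordinate $\frac{n+1}{2n+1}>\frac12$. A weak accumulation point $(t,y)$ of $B_K$ would have $|y_i|=\frac12$ for all $i$, which is impossible in $c_0$. Thus $B_K$ is weakly closed, $(x^*,1)\in K^{aw\#}$, and $\cl S_K$ is not weakly compact.
\end{example}

Next we fix the outer cone $A$.

\begin{theorem}\label{th:A}
Let $E$ be a real normed space and $A\subseteq E$ a nontrivial cone. The following conditions are equivalent:
\begin{itemize}
\item[$1^\circ$] For every nontrivial cone $K$ with \eqref{dis}, some $(x^*,\alpha)\in K^{aw\#}\cap(E^*\times\Pos)$ satisfies \eqref{sep}.
\item[$2^\circ$] For every nontrivial closed cone $K$ with countable norm-base and with \eqref{dis}, some $(x^*,\alpha)\in E^*\times\Pos$ satisfies \eqref{sep}.
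\item[$3^\circ$] The set $\cl S_A^0$ is weakly compact, or there is a possibly empty family $(x_i^*)_{i\in I}$ in $E^*$ such that the sets $C_>(x_i^*)$ are pairwise disjoint, $A\cap C(x_i^*)=\{0\}$ for all $i$, and
$$\cl S_A^0=\{x\in\B\mid x_i^*(x)\le1\text{ for all }i\in I\}.$$
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:GKT}, we may assume that $Q:=\cl S_A^0$ is not weakly compact. The implication $1^\circ\Longrightarrow2^\circ$ is clear. For $x^*\in E^*$, consider the cap $V(x^*):=\{x\in\B\mid x^*(x)>1\}$. It satisfies
\begin{equation}\label{eq:cap}
V(x^*)\subseteq C_>(x^*)=\Pos\cdot(V(x^*)\cap\Sp).
\end{equation}

$3^\circ\Longrightarrow1^\circ$. By \eqref{eq:cap}, $\B\setminus Q$ is the disjoint union of the relatively open sets $V(x_i^*)$. Under \eqref{dis}, the connected set $\cl S_K\supseteq\cl_wB_K$ lies in one of them. The corresponding pair $(x_i^*,1)$ belongs to $K^{aw\#}$ and satisfies \eqref{sep}.

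$2^\circ\Longrightarrow3^\circ$. Let $\mathcal F$ be the set of all $x^*\in E^*$ with $x^*<1$ on $B_A$ and $\Delta(x^*)\subseteq Q$. For $x^*\in\mathcal F$ we have
$$V(x^*)=\{x\in\B\setminus Q\mid x^*(x)\ge1\}.$$
So $V(x^*)$ is convex, and it is both open and closed in $\B\setminus Q$. If nonempty, it is a connected component of $\B\setminus Q$.

We show that these caps cover $\B\setminus Q$. Given $x\in\B\setminus Q$, choose $\lambda\in(0,1)$ with $x_0:=\lambda x\notin Q$, and apply Theorem~\ref{th:alt} with $M=B_A\cup\{0\}$. Under the first alternative, $K:=\R_+\cdot N$ satisfies \eqref{dis}. A pair $(x^*,\alpha)$ from $2^\circ$ would then give $-x^*>-\alpha$ on $M$ and $-x^*<-\alpha$ on $N$, which is excluded. So the second alternative holds with some $(y^*,\gamma)$, and $\gamma<0$ because $0\in M$. Then $x^*:=y^*/\gamma$ belongs to $\mathcal F$ and $x^*(x_0)>1$. Hence $x\in V(x^*)$.

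Now choose one member of $\mathcal F$ for each component of $\B\setminus Q$. By \eqref{eq:cap}, this family has the properties in $3^\circ$.
\end{proof}

\begin{example}
Let $E$ be nonreflexive, $\|x^*\|_*>1$, and $A:=\{0\}\cup\{x\in E\mid|x^*(x)|<\|x\|\}$. Chords parallel to $\ker x^*$ show that $\cl S_A^0=\{x\in\B\mid|x^*(x)|\le1\}$. This set contains a ball, so it is not weakly compact. It satisfies $3^\circ$ with the family $\{x^*,-x^*\}$.
\end{example}

We come to the equivalence in \cite[Th.~5.2]{GKT}. If $K^{w\#}=\emptyset$, then $K^{aw\#}=\emptyset$ and $0\in\cl S_K$, so both sides of that equivalence are false for every $A$. For all other cones, its validity is decided by the next theorem.

\begin{theorem}\label{th:main}
Let $E$ be a real normed space and $K\subseteq E$ a nontrivial cone with $K^{w\#}\ne\emptyset$. The following conditions are equivalent:
\begin{itemize}
\item[$1^\circ$] $\cl S_K$ is weakly compact.
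\item[$2^\circ$] For every nontrivial cone $A$, condition \eqref{dis} holds if and only if some $(x^*,\alpha)\in K^{aw\#}$ satisfies \eqref{sep}.
\item[$3^\circ$] $0\notin\cl S_K$, and \eqref{dis} implies \eqref{gap} for every nontrivial cone $A$.
\end{itemize}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:GKT} gives $1^\circ\Longrightarrow2^\circ$. For $x^*\in K^{w\#}$ and $A=-K$, the pair $(x^*,0)$ satisfies \eqref{sep}. So $2^\circ$ implies $0\notin\cl S_K$. A weakly compact convex set has positive distance from each disjoint closed convex set, and therefore $1^\circ\Longrightarrow3^\circ$.

It remains to assume that $0\notin\cl S_K$ and that $\cl S_K$ is not weakly compact, and to refute $2^\circ$ and $3^\circ$.

Suppose that $2^\circ$ holds. Theorem~\ref{th:K} and Lemma~\ref{lem:BP} give $(x^*,1)\in K^{aw\#}$ with $\emptyset\ne\Delta(x^*)\subseteq\cl S_K$. This pair satisfies \eqref{sep} for $A:=\{0\}\cup(E\setminus C(x^*))$. If $q\in\Delta(x^*)$ and $t\in(0,1)$, then a chord through $tq$ parallel to $\ker x^*$ has its endpoints in $B_A$. Hence $q\in\cl S_A^0$, and \eqref{dis} fails. This contradicts $2^\circ$.

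To refute $3^\circ$, apply Theorem~\ref{th:alt} with $M=\cl S_K$ and $x_0=0$. The second alternative is impossible, since a segment from $0$ to a point of $M$ would meet $\{x\in\B\mid x^*(x)=\gamma\}\subseteq M$. So $A:=\R_+\cdot N$ satisfies \eqref{dis}, and no closed hyperplane strictly separates $\cl S_K$ from $B_A$. Thus \eqref{gap} fails.
\end{proof}

In particular, for the cone of Example~\ref{ex:c0} there is a cone $A$ that satisfies \eqref{dis} but not \eqref{gap}. Neither hull is then weakly compact, yet Theorem~\ref{th:K} separates this pair.

Among closed convex cones there are no exceptional ones, even if negative $\alpha$ are allowed.

\begin{corollary}\label{cor:convex}
Let $K$ be a nontrivial, closed, convex cone such that $\cl S_K$ is not weakly compact and $0\notin\cl S_K$. Then there is a nontrivial closed cone $A$ with countable norm-base such that \eqref{dis} holds and no $(x^*,\alpha)\in E^*\times\R$ satisfies \eqref{sep}. In a nonreflexive normed space, this applies to every $K=C(y^*)$ with $\|y^*\|_*>1$.
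\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:alt} with $M=B_K$ and $x_0=0$. The second alternative would give $(x^*,1)\in K^{a\#}$ and $\emptyset\ne\Delta(x^*)\cap\Sp\subseteq(\cl S_K)\cap\Sp\subseteq B_K$, a contradiction. So we may take $A=\R_+\cdot N$. For $K=C(y^*)$, chords give $S_K=\{x\in\B\mid y^*(x)\ge1\}$. This closed set misses $0$ and contains a ball, so it is weakly compact only if $E$ is reflexive.
\end{proof}

\begin{remark}[related to the works \cite{GMP,Kas}]
Kasimbeyli's separation property and the strict separation property of \cite{GMP} are the conditions \eqref{dis} and \eqref{gap} with $\bd A$ in place of $A$. It is noted in \cite[Sec.~3]{GMP} that they agree in reflexive Banach spaces. The cones $\R_+\cdot N$ above are closed and have empty interior, so each equals its boundary. The proof of Theorem~\ref{th:main} therefore shows that, for a given $K$ with $0\notin\cl S_K$, the two properties agree for all $A$ exactly when $\cl S_K$ is weakly compact.
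\end{remark}

\begin{remark}[related to the works \cite{COP,Moors}]
If $E$ is complete, then $3^\circ\Longrightarrow1^\circ$ in Theorem~\ref{th:main} also follows from the one-sided James theorem of Cascales, Orihuela and P\'erez \cite{COP} and Moors \cite{Moors}. One takes $f\in E^*$ whose infimum $\gamma>0$ over $\cl S_K$ is not attained, and puts $A=\{x\mid f(x)\le\gamma\|x\|\}$. That argument only shows the failure of \eqref{gap}. It does not exclude \eqref{sep}, as Example~\ref{ex:c0} shows.
\end{remark}

\section{Strict Cone Separation without Compactness in Real Banach Spaces}\label{sec:tilt}

By Corollary~\ref{cor:convex}, compactness cannot simply be deleted from Proposition~\ref{prop:GKT} in any nonreflexive space. In a Banach space, however, an arbitrarily small change of $K$ compensates for its absence. For $v\in\Sp$ and $s\in(0,1)$, define the tilted cone
$$K_{v,s}:=\{k+s\|k\|v\mid k\in K\}.$$
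The Hausdorff distance between the norm-bases of $K$ and $K_{v,s}$ is at most $2s$. The proof below starts with the convex series form of the open mapping argument (see Jameson \cite{Jameson}).

\begin{theorem}\label{th:tilt}
Let $E$ be a real Banach space, and let $K,A\subseteq E$ be nontrivial cones with \eqref{dis} and $S_K\not\subseteq\Sp$. Then there is $v\in\Sp$ such that, for every $s\in(0,1)$, some $(x^*,\alpha)\in E^*\times\Pos$ satisfies
$$\sup_{a\in B_A}x^*(a)<\alpha<\inf_{k\in B_{K_{v,s}}}x^*(k).$$
In particular, $(x^*,\alpha)\in(K_{v,s})^{aw\#}$, and \eqref{sep} holds for $K_{v,s}$ and $A$. If $K$ is convex and $K-K=E$, then $v$ can be chosen in $K$, so that $K_{v,s}\subseteq K$.
\end{theorem}

\begin{proof}
Put $P:=\cl S_K$ and $Q:=\cl S_A^0$, and fix $p_0\in S_K$ with $0<\|p_0\|<1$. Let $X:=E\times\R$ carry the sum norm, with unit ball $\B_X$. Consider the bounded closed convex sets
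$$G_1:=[0,1]\cdot(Q\times\{1\}),\qquad G_2:=[0,1]\cdot(P\times\{1\}),$$
and put $G:=G_1-G_2$. Closures of $G$ are taken in $X$.

Suppose that $\varepsilon\B_X\subseteq\cl G$ for some $\varepsilon>0$. Iterating $\varepsilon\B_X\subseteq G+\frac\varepsilon2\B_X$, we can write $(0,-\varepsilon/2)=\sum_{n\ge1}2^{-n}g_n$ with $g_n\in G$. Since $G_1$ and $G_2$ are bounded, convex and complete, this sum lies in $G$. So $\lambda q=\mu p$ for some $q\in Q$, $p\in P$ and $0\le\lambda<\mu$. Then $p=(\lambda/\mu)q\in Q$, which contradicts \eqref{dis}. Hence $0\notin\inte(\cl G)$. By Baire's theorem, the closed convex set $\cl G$ is not absorbing. Thus the convex cone $W:=\R_+\cdot\cl G$ differs from $X$. It contains $-(p,1)$ for all $p\in P$.

We claim that $(v,1)\notin W$ for some $v\in\Sp$. Otherwise $\B\times\{1\}\subseteq W$. Then $W$ contains $(\B-p_0)\times\{0\}$, hence $E\times\{0\}$, and it also contains $\pm(p_0,1)$. This gives $W=X$, a contradiction.

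Now let $K$ be convex with $K-K=E$. If $B_K\times\{1\}\subseteq W$, then $W$ contains the linear span of $B_K\times\{1\}$. This span projects onto $E$. It contains both $(p_0,1)$ and $(p_0,\|p_0\|)$, hence also $(0,1)$, and so it equals $X$. Therefore $v$ can be taken in $B_K$ in this case.

Fix $s\in(0,1)$ and put $t:=s/(2+s)$. Since $t(v,1)\notin\cl G$, there is $(x^*,\beta)\in E^*\times\R$ with
$$0\le c:=\sup_{(x,\tau)\in G}\big(x^*(x)-\beta\tau\big)<t\,(x^*(v)-\beta).$$
Put $\alpha_0:=\beta+c$. As $Q\times\{1\}$ and $-(P\times\{1\})$ are subsets of $G$, we obtain
$$x^*\le\alpha_0\ \text{ on }Q,\qquad x^*\ge\alpha_0-2c\ \text{ on }P,\qquad x^*(v)-\alpha_0>\frac ct-c=\frac{2c}{s}.$$
In particular, $\alpha_0\ge0$ and $\delta:=s(x^*(v)-\alpha_0)-2c>0$. For $k\in B_K$,
$$x^*(k+sv)\ge(1+s)\alpha_0+\delta\ge(\alpha_0+\delta/2)\,\|k+sv\|.$$
So $\alpha:=\alpha_0+\delta/4$ has the required properties.
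\end{proof}

If the norm is strictly convex, then $S_K\subseteq\Sp$ only when $K$ is a ray, and rays are covered by Proposition~\ref{prop:GKT}. For general norms, the assumption $S_K\not\subseteq\Sp$ is needed.

\begin{example}
Let $E=\ell_1$, let $K$ be its natural ordering cone, and let $A$ be the cone whose norm-base consists of the vectors
$$a_{n,j}^\pm:=\Big(1-\frac1n\Big)\frac{e_n\pm e_j}{2}-\frac1n\,e_{n+1},\qquad1\le j<n.$$
The functional $f(x):=\sum_ix_i$ equals $1$ on $\cl S_K$, and $f(a_{n,j}^\pm)\le1-2/n$.

Suppose that $x\in\cl S_A^0$ and $f(x)=1$, and fix $m$. In convex combinations converging to $x$, the total weight of $0$ and of the vectors with $n\le m$ tends to zero. For the remaining vectors, the first $m$ coordinates have $\ell_1$-norm at most $\frac12$. Hence $\sum_{i\le m}|x_i|\le\frac12$ for all $m$, which contradicts $f(x)=1$. So \eqref{dis} holds.

Let $v\in\Sp$ and $s\in(0,1)$, and suppose that $(x^*,\alpha)$ satisfies \eqref{sep} for $K_{v,s}$ and $A$. We may assume $\|x^*\|_*=1$, and then $\alpha<1$. Let $\lambda$ be a cluster value of $(x^*(e_n))$. The vectors $a_{n,j}^\pm$ give $\lambda+|x^*(e_j)|\le2\alpha$ for all $j$, so $\lambda+1\le2\alpha$. Since $\|e_n+sv\|\to1+s$, we also have $\lambda+s\ge(1+s)\alpha$. Together,
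$$2(1-\alpha)\le1-\lambda\le(1+s)(1-\alpha),$$
which is impossible. Thus \eqref{sep} fails for every tilt $K_{v,s}$.
\end{example}

\section{Conclusions}\label{sec:concl}

For each of the two cones, we have found the weakest hypothesis on that cone alone under which \eqref{dis} guarantees strict separation by a Bishop-Phelps cone (Theorems~\ref{th:K} and~\ref{th:A}). The equivalence in \cite[Th.~5.2]{GKT} characterizes weak compactness in every real normed space (Theorem~\ref{th:main}). In Banach spaces, an arbitrarily small tilt replaces compactness whenever $S_K\not\subseteq\Sp$ (Theorem~\ref{th:tilt}).

The test cones in our necessity proofs are countable unions of rays. In the study of proper efficiency, $A$ is often the complement of a convex dilating cone of $K$. We have not determined whether more cones $K$ have the property in Theorem~\ref{th:K} when $A$ is restricted to this class.

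\end{document}
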